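# A SIEVE METHOD FOR AN ARBITRARY GAUSSIAN SPECTRUM

Claude

*Autonomous unpublished manuscript*

A sieve estimate is built from the exact likelihood of filtered data. The sieve may be any countable union of points and algebraic families. For every centered real stationary Gaussian sequence, the error of the estimate, in a bounded relative loss, is at most a universal multiple of the approximation error (with a logarithmic factor) plus the complexity of the sieve. In particular, suppose a positive spectral density of smoothness $s$ is modified by an ARMA filter and spectral lines of total order $k\le n^{1-\epsilon}$, with no restriction on roots or amplitudes. Then one estimate, knowing neither $s$ nor $k$, attains the minimax rate $n^{-2s/(2s+1)}+k\log n/n$ in bounded relative error.

*Key words and phrases.* Spectral density estimation, stationary Gaussian process, method of sieves, oracle inequality, indefinite Toeplitz form.

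## 1. Introduction.

Let $x=(x_1,\dots,x_n)$, $n\ge2$, be a stretch of a real stationary Gaussian sequence with mean zero and spectral measure $F$. Its covariances are

$$r_t(F)=\int e^{it\lambda}\,dF(\lambda),\qquad R_n(F)=(r_{s-t};\ s,t=1,\dots,n).\tag{1.1}$$

Write $dm=d\lambda/2\pi$, and let $f$ be the density, with respect to $m$, of the absolutely continuous part of $F$. The densities $g,\hat f$ of $G,\hat F$ are defined in the same way.

Chow and Grenander (1985) proposed to estimate $f$ by maximizing the likelihood over a sieve, so as to make fuller use of normality than a smoothed periodogram does. They replaced the exact likelihood by Whittle's approximation, assumed $f>0$ and $\sum|tr_t|<\infty$, and proved strong $L^1$-consistency. They expected that these assumptions could be relaxed.

For independent observations the method of sieves has since reached a form that needs no assumption on the true distribution: the Hellinger risk is bounded by the approximation error of the sieve plus its dimension. Our purpose is to prove such a theorem for spectra. We use the loss

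$$H^2(F,G)=\sum_{j=1}^n\Big(\frac{\gamma_j-1}{\gamma_j+1}\Big)^2,\tag{1.2}$$

where the $\gamma_j$ are the eigenvalues of $R_n(G)^{-1}R_n(F)$. In coordinates that diagonalize both matrices this is, up to constant factors, the sum of the squared Hellinger distances between corresponding coordinates. We shall see that $H^2/n$ is a finite-sample version of the bounded relative error

$$d^2(f,g)=\int\Big(\frac{f-g}{f+g}\Big)^2dm.\tag{1.3}$$

The difficulty shows already for the sieve $\{m,2m\}$. Let $F$ be $m$ plus one very strong sinusoid. Then $H^2(F,m)\le2$, yet both the exact likelihood and Whittle's will choose $2m$, for which $H^2\ge(n-2)/9$. Without stationarity nothing could be done about this. If $vv^T$ is added to the covariance matrix, with $v$ drawn from $N(0,TI)$, the mixtures obtained from $I$ and from $2I$ become indistinguishable as $T\to\infty$.

Stationarity supplies a remedy. When one Toeplitz form exceeds another in only $k$ directions, a moving average filter of order at most $2k$ removes the excess entirely. Such filters play the part that deletion of outliers plays for independent data. We shall show that searching over all filters of order $k$ costs about $k\log(n/k)$ whatever the spectrum, just as searching over subsets does. We therefore let each candidate spectrum bring its own filter. Since filters commute, two candidates can be compared by the exact likelihood of the data passed through both.

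Sieves are due to Grenander (1981). Estimation by pairwise tests goes back to Le Cam (1973) and Birgé (1983), who also considered Gaussian spectra under boundedness conditions. The min-max form of our criterion, and the use of a combinatorial dimension in place of compactness, come from the $\rho$-estimators for independent data of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018).

For spectral densities, the oracle inequalities of Comte (2001) and Butucea et al. (2017) depend on bounds for $f$, as does the equivalence theorem of Golubev, Nussbaum and Zhou (2010). Rousseau, Chopin and Liseo (2012) use the exact likelihood and allow a long-memory singularity at the origin. The nearest predecessor of Theorem 2.7 is Dahlhaus (1990), who studied the relative error of tapered estimates over classes whose peaks sharpen with $n$. The constant in our main result, Theorem 2.4, depends on neither the process nor the sieve.

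## 2. Results.

The letters $C,c$ denote positive absolute constants unless they carry subscripts $s,L$. Put

$$\ell(u)=u\log(e+n/u),\qquad \ell(0)=0.$$

This function is increasing and subadditive, and $\ell(u)\ge u$. In the notation of (1.2), let

$$N(F,G)=\#\{j:\gamma_j>2\}\le9H^2(F,G).\tag{2.1}$$

A *model* is a set $S$ of spectral measures $G$, with $R_n(G)$ nonsingular, of the following kind. There are real polynomials $u_0,\dots,u_{n-1},v$ in $D$ variables, of degree at most $\delta$ ($\delta\ge1$), such that each $G\in S$ satisfies

$$r_t(G)=u_t(\vartheta)/v(\vartheta),\qquad 0\le t<n,$$

for some $\vartheta\in\mathbb R^D$ with $v(\vartheta)\neq0$. The *complexity* of the model is $c(S)=D\log(en\delta)$. Neither $\vartheta$ nor the coefficients need be bounded. Here are some examples.

- A single measure has $D=0$.
- The nonzero spectral densities in any $D$-dimensional linear space have $\delta=1$.
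- Positive even step functions with $k$ free jumps $\lambda_j\in(0,\pi)$ have $D=2k+1$, $\delta=n$. Indeed, for $t\ge1$, $r_t=\sum c_j\sin(t\lambda_j)/t$ is a polynomial in the quantities $c_j\sin\lambda_j$ and $\cos\lambda_j$, and $r_0$ is one more variable.
- ARMA spectra with lines are treated in Section 7.

A *sieve* is a countable family of models $S_\nu$ with weights $\Delta_\nu$ such that $\sum e^{-\Delta_\nu}\le1$.

A *filter* is a real monic polynomial $q(z)=\sum q_jz^j$. The filtered sample $q*x=(\sum_jq_jx_{t+j};\ 1\le t\le n-\deg q)$ has spectral measure $|q|^2F$; here and below, polynomials are evaluated at $z=e^{i\lambda}$. With $\mathcal L$ denoting the exact Gaussian likelihood, define

$$\psi_q(G,G')=\frac{d}{du}\log\mathcal L\big(q*x;\ |q|^2((1-u)G+uG')\big)\Big|_{u=1/2},\tag{2.2}$$

and put $\psi_q=0$ if $\deg q\ge n$. Note that $\psi_q(G,G')=-\psi_q(G',G)$.

A *candidate* is a triple $\theta=(\nu,G,q)$ with $G\in S_\nu$. Its penalty is

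$$\operatorname{pen}\theta=c(S_\nu)+\Delta_\nu+\ell(\deg q).$$

To secure measurability, we restrict candidates to filters with rational coefficients, and to a countable subset of each $S_\nu$ whose matrices $R_n$ are dense among those of $S_\nu$. Let

$$\Upsilon(\theta)=\sup_{\theta'}\{\psi_{qq'}(G,G')-C_*\operatorname{pen}\theta'\}+C_*\operatorname{pen}\theta,\tag{2.3}$$

where $C_*$ is an absolute constant fixed below. Taking $\theta'=\theta$ shows that $\Upsilon\ge0$. **The estimate $\hat F$** is the spectral measure of any measurably chosen candidate $\hat\theta=(\hat\nu,\hat F,\hat q)$ with $\Upsilon(\hat\theta)\le\inf\Upsilon+1$.

Its analysis rests on three facts. For nonnegative Hermitian forms with nonsingular sum, write $H^2(A,B)=\operatorname{tr}\big([(A+B)^{-1}(A-B)]^2\big)$, in agreement with (1.2).

**LEMMA 2.1.** (i) $H^2(A,A'')\le4H^2(A,A')+4H^2(A',A'')$.

(ii) *Restricting both forms to a subspace of codimension $k$ lowers $H^2$ by an amount between $0$ and $2k$.*

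**PROPOSITION 2.2.** *Let $F$ be arbitrary and $R_n(G)$ nonsingular. There are a number $\gamma<3$ and a filter $q$ of degree at most $2N(F,G)$ such that*

$$\int|qp|^2dF\le\gamma\int|qp|^2dG\quad\text{for all polynomials }p\text{ with }\deg(qp)<n.\tag{2.4}$$

**PROPOSITION 2.3.** *Suppose $R_n(G)$ is nonsingular and (2.4) holds with $\gamma=3$. Let $S$ be a model, $k\ge0$ and $t>0$. With probability at least $1-e^{-t}$, for all $G'\in S$ and all filters $q'$ of degree $k$,*

$$\psi_{qq'}(G,G')\le-\tfrac12H^2(G,G')+\deg q+C\{H^2(F,G)+c(S)+\ell(k)+t+1\}.$$

Now fix $\nu$ and $G\in S_\nu$, and take $q$ from Proposition 2.2. Since $\gamma<3$, inequality (2.4) with the constant 3 survives small changes in $q$ and $R_n(G)$. At the price of adding 1 to $H^2(F,G)$ we may therefore suppose that $\theta=(\nu,G,q)$ is a candidate.

Apply Proposition 2.3 to every $S_{\nu'}$ and every $k$, with $t+\Delta_{\nu'}+k+1$ in place of $t$. With probability at least $1-e^{-t}$, all candidates $\theta'$ then satisfy

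$$\psi_{qq'}(G,G')\le-\tfrac12H^2(G,G')+C_0\operatorname{pen}\theta'+Z,\tag{2.5}$$

where $C_0$ is absolute and $Z=\deg q+C_0(H^2(F,G)+t+1)$.

Set $C_*=C_0+1$. By (2.5), $\Upsilon(\theta)\le Z+C_*\operatorname{pen}\theta$. On the other hand, let $\theta$ be the opponent of $\hat\theta$ in (2.3). Antisymmetry, the identity $\hat qq=q\hat q$ and (2.5) give

$$\Upsilon(\hat\theta)\ge\tfrac12H^2(G,\hat F)+\operatorname{pen}\hat\theta-Z-C_*\operatorname{pen}\theta.$$

Hence $\frac12H^2(G,\hat F)+\operatorname{pen}\hat\theta\le2Z+2C_*\operatorname{pen}\theta+1$. Using Lemma 2.1(i) and a nearly optimal choice of $(\nu,G)$, we obtain the main result.

**THEOREM 2.4.** *For every sieve, every spectral measure $F$ and every $t>0$, with probability at least $1-e^{-t}$,*

$$H^2(F,\hat F)+\Delta_{\hat\nu}\le C\inf_{\nu,\ G\in S_\nu}\{H^2(F,G)+\ell(N(F,G))+c(S_\nu)+\Delta_\nu\}+C(t+1).$$

For a single model with approximation error $\varepsilon=\inf_{G\in S} H^2(F,G)/n$, this and (2.1) yield

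$$\frac1nE\,H^2(F,\hat F)\le C\Big\{\varepsilon\log\Big(e+\frac1\varepsilon\Big)+\frac{D\log(en\delta)+1}{n}\Big\}.$$

The logarithm attached to the approximation error comes only from $N(F,G)$, which vanishes if $F\le2G$.

As an example, use the step functions with $\Delta_k=k+1$, and let $F$ be absolutely continuous with $\log f$ of total variation $V$. A step function with at most $C(1+V/\eta)$ jumps approximates $\log f$ within $\eta$. Optimizing over $\eta\le1/2$ gives $EH^2/n\le C\{(V\log n/n)^{2/3}+\log n/n\}$, for all $V$.

We turn to the loss (1.3). Let $\mathcal R_k(h)$ be the set of spectral measures $G$ such that

$$|a|^2dG=|b|^2h\,dm\tag{2.6}$$

for some nonzero real polynomials $a,b$ of degree at most $k$, and put $\mathcal R_k=\mathcal R_k(1)$. The density of $G$ is $|b/a|^2h$, and $G$ may have atoms of any mass at the zeros of $a$. Thus $\mathcal R_k$ contains every stationary ARMA$(k',k')$ process plus $j$ independent Gaussian sinusoids, if $k'+2j\le k$.

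For nonsingular $R_n(F)$, let $p_1,\dots,p_n$ be an orthonormal basis in $L^2(F)$ of the polynomials of degree less than $n$. Define

$$d\rho_F=\sum_j|p_j|^2dF,\qquad\kappa_n(F,\Lambda)=\text{the total mass of }(\rho_F-\Lambda nm)_+,\quad\Lambda\ge1.$$

The measure $\rho_F$ has mass $n$, and $\kappa_n$ records how unevenly this mass is spread over the frequencies. If $F$ is absolutely continuous and $\sup f\le\Lambda\inf f$, then $\kappa_n=0$.

**LEMMA 2.5.** *Let $G,G'\in\mathcal R_k$ and let $R_n(F)$ be nonsingular. Then*

(i) $|H^2(G,G')-nd^2(g,g')|\le10k$;

(ii) $H^2(F,G)\le2\Lambda nd^2(f,g)+\kappa_n(F,\Lambda)+2k$.

In Section 7 we construct one sieve, depending only on $n$. The next two theorems concern the density $\hat f_n$ of the resulting estimate.

**THEOREM 2.6.** (i) *Let $R_n(F)$ be nonsingular, $\Lambda\ge1$, $k\ge1$ and $G\in\mathcal R_k$. With probability at least $1-e^{-t}$,*

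$$nd^2(f,\hat f_n)\le C\{\ell(\Lambda nd^2(f,g)+\kappa_n(F,\Lambda))+k\log n+t\}.$$

(ii) *If $f>0$ almost everywhere, then $d(f,\hat f_n)\to0$ with probability 1, whatever the singular part of $F$.*

No estimate satisfies (i) with $\kappa_n$ omitted. To see this, let $E$ be a symmetric set of period $2\pi/n$ and small measure. The density $1+1_E/m(E)$ is close to 1 in the distance $d$, but has the same $R_n$ as the constant 2.

For $s>0$ and $L>1$, let $\mathcal F(k,s,L)$ be the union of the sets $\mathcal R_k(h)$ over all even $h$ with

$$1\le h\le L,\qquad\inf_{u\in\mathcal T_j}\|h-u\|_\infty\le Lj^{-s}\quad(j\ge1).\tag{2.7}$$

Here $\mathcal T_j$ is the space of cosine polynomials of degree less than $j$, so (2.7) is a Hölder–Zygmund condition of order $s$.

**THEOREM 2.7.** (i) *For all $k\ge0$, $s>0$ and $L>1$,*

$$\sup_{\mathcal F(k,s,L)}E\,d^2(f,\hat f_n)\le C_{s,L}\,n^{-2s/(2s+1)}+C\,\frac{k\log n}n.$$

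*Over $\mathcal R_k$, $k\ge1$, the first term can be omitted.*

(ii) *Every estimate has maximum risk at least $c_{s,L}n^{-2s/(2s+1)}$ over $\mathcal F(0,s,L)$, and at least $c\,\ell(k)/n$ over $\mathcal R_k$ when $2\le k\le n$. Hence, for fixed $\epsilon>0$, the display in (i) gives the minimax rate for $k\le n^{1-\epsilon}$.*

(iii) *Every estimate $f^*(\lambda)=x^TW(\lambda)x$ with nonrandom nonnegative definite $W(\lambda)$ has maximum risk 1 over $\mathcal R_2$.*

Part (iii) covers the smoothed, tapered and multitaper periodograms with fixed nonnegative weights.

**REMARK.** We have no efficient algorithm for minimizing (2.3), and we do not know whether $\ell(N)$ can be replaced by $N$ in Theorem 2.4. Since the losses are bounded, the theorems say nothing about the mass of an individual spectral line.

## 3. Proof of Lemma 2.1.

For $0<t<1$ put $u(t)=(1+t)/(1-t)$, and let $i_{AB}(t)$ be the number of positive eigenvalues of $A-u(t)B$. This is also the number of eigenvalues of $(A+B)^{-1}(A-B)$ exceeding $t$. Therefore

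$$H^2(A,B)=\int_0^12t\,(i_{AB}(t)+i_{BA}(t))\,dt.$$

A restriction of codimension $k$ lowers each index by between 0 and $k$, which gives (ii).

For $t<1/2$ we have $u(t)^2\le u(2t)$, so

$$A-u(2t)A''\le(A-u(t)A')+u(t)(A'-u(t)A'').$$

Thus $i_{AA''}(2t)\le i_{AA'}(t)+i_{A'A''}(t)$. The same holds with $A$ and $A''$ exchanged, and integration gives (i).

## 4. Proof of Proposition 2.2.

The statement is a finite form of the definitization of sequences with finitely many negative squares, from the theory of Pontryagin, Krein and Iohvidov (see Iohvidov, Krein and Langer, 1982). We give a direct proof.

Choose $\gamma\in(2,3)$ different from all the $\gamma_j$. On the space $\mathcal P$ of complex polynomials of degree less than $n$, the form

$$[u,v]=\int u\bar v\,d(\gamma G-F)$$

is nondegenerate and has $k\le N(F,G)$ negative squares. If $k=0$ or $k=n$, any filter of degree $k$ will do, so assume $0<k<n$.

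Multiplication by $z$ is an injective isometry of this form, defined on the polynomials of degree less than $n-1$. By Witt's extension theorem it extends to an isometry $U$ of $\mathcal P$. This $U$ is multiplication by $z$ modulo the monic polynomial $\chi=z^n-U(z^{n-1})$.

Take coordinates in which $[u,u]=|u_+|^2-|u_-|^2$, with $u_+\in\mathbb C^{n-k}$ and $u_-\in\mathbb C^k$. The nonnegative subspaces of dimension $n-k$ are exactly the graphs of contractions from $\mathbb C^{n-k}$ to $\mathbb C^k$. These contractions form a compact convex set, on which $U$ acts continuously. By Brouwer's theorem, $U$ leaves one such subspace invariant.

An invariant subspace is an ideal of $\mathbb C[z]/(\chi)$. Ours therefore consists of the multiples in $\mathcal P$ of a monic divisor $q_0$ of $\chi$, and $\deg q_0=k$ by comparison of dimensions. Let $q$ be the product of $q_0$ and the polynomial with conjugate coefficients. Then $q$ is a filter of degree $2k$, and the form is nonnegative on its multiples in $\mathcal P$. This is (2.4).

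## 5. Proof of Proposition 2.3.

Put $n'=n-\deg q$. If $k\ge n'$, the assertion follows from $\psi_{qq'}=0$ and $H^2\le n$. So let $k<n'$.

Let $y=q*x$, and let $\Sigma,A,B$ be its covariance matrices under $F,G,G'$. Then $\Sigma\le3A$. The entries of $B$ are ratios of polynomials in $\vartheta$ of degree at most $\delta$, with a common denominator. Write $H_0=H(\Sigma,A)$ and $H_1=H(A,B)$. By Lemma 2.1(ii),

$$H_0^2\le H^2(F,G),\qquad H_1^2\ge H^2(G,G')-2\deg q.\tag{5.1}$$

Introduce

$$M=\tfrac12(A+B),\qquad\tau=\tfrac12M^{-1/2}(B-A)M^{-1/2},\qquad\eta=M^{-1/2}y.$$

With $\|\cdot\|$ the operator norm and $\|\cdot\|_2$ the Frobenius norm, we have $\|\tau\|\le1$, $\|\tau\|_2=H_1$ and $\operatorname{Cov}\eta\le6I$.

Write $q'*y=Q^Ty$. Let $P$ be the orthogonal projection on the range of $M^{1/2}Q$, and let $\Pi=I-P$, which has rank $k$. Since $Q(Q^TMQ)^{-1}Q^T=M^{-1/2}PM^{-1/2}$, differentiation in (2.2) gives

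$$\begin{aligned}\psi_{qq'}(G,G')&=\eta^TP\tau P\eta-\operatorname{tr}P\tau\\&\le\eta^T\tau\eta-\operatorname{tr}\tau+2|\Pi\eta||\tau\eta|+|\Pi\eta|^2+k\\&\le X+49|\Pi\eta|^2+k,\end{aligned}\tag{5.2}$$

where $X=\eta^T(\tau+\tau^2/48)\eta-\operatorname{tr}\tau$ does not depend on $q'$.

To treat the two random terms we use a counting lemma, proved in the Appendix.

**LEMMA 5.1.** *Let $\phi_1,\dots,\phi_J$ be functions on a set of points $(\vartheta,\beta)\in\mathbb R^D\times\mathbb R^b$. Suppose each is a ratio of real polynomials, with denominator positive on that set. Suppose these polynomials have degree at most $\delta$ in $\vartheta$ and, if $b\ge1$, are linear forms in $\beta$. Then the vector $(1\{\phi_j\ge0\})_{j\le J}$ takes at most*

$$\exp\big(C\{b\log(e+J/b)+D\log(eJ\delta)\}\big)$$

*values, the first term being absent if $b=0$.*

*The term $X$.* We have $\operatorname{Cov}\eta=I-\tau+M^{-1/2}(\Sigma-A)M^{-1/2}$. Since $A\le2M$ and $\Sigma\le3A$, the last matrix has Frobenius norm at most $2\|A^{-1/2}\Sigma A^{-1/2}-I\|_2\le8H_0$. Thus

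$$EX\le-H_1^2+8H_0H_1+\tfrac18H_1^2\le-\tfrac34H_1^2+128H_0^2.\tag{5.3}$$

Write $y=\Sigma^{1/2}\xi$ with $\xi$ standard normal. Then $X-EX=\xi^TK\xi-\operatorname{tr}K$, where, with $T=(B-A)/2$,

$$K=\Sigma^{1/2}\big(M^{-1}TM^{-1}+\tfrac1{48}M^{-1}TM^{-1}TM^{-1}\big)\Sigma^{1/2}.$$

Here $\|K\|\le7$ and $\|K\|_2\le7H_1$. By Cramer's rule the entries of $K$ are rational in $\vartheta$, of degree at most $Cn\delta$, and the denominators can be taken to be nonvanishing squares.

Apply Lemma 5.1, with $b=0$, to the differences between these entries and the multiples of $n^{-2}$ in $[-7,7]$. We obtain a set of at most $e^{Cc(S)}$ of the matrices $K$ such that every $K$ is within $n^{-2}$, entrywise, of a member $K'$. Then $\|K'\|_2\le7H_1+1$, and replacing $K$ by $K'$ changes $\xi^TK\xi-\operatorname{tr}K$ by at most $|\xi|^2/n+1$.

For symmetric $K'$ the standard bound for Gaussian quadratic forms reads

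$$\Pr\{\xi^TK'\xi-\operatorname{tr}K'>2\|K'\|_2\sqrt u+2\|K'\|u\}\le e^{-u}.$$

Use it for each $K'$ with $u=Cc(S)+t+2$, and for the identity matrix with $u=t+2$. With probability at least $1-e^{-t}/2$ we get

$$X-EX\le\tfrac14H_1^2+C(c(S)+t+1)\quad\text{for all }G'\in S.\tag{5.4}$$

*The term $|\Pi\eta|$.* This vanishes if $k=0$, so let $k\ge1$. (For white noise and $M=I$, its supremum over $q'$ measures the size of the set of sequences obeying an unknown recurrence; compare Ostrovskii, 2024.)

Identify a vector $w\in\mathbb R^{n'}$ with the polynomial of degree less than $n'$ having those coefficients. Put $\mu=|q|^2(G+G')/2$. Then $|\Pi\eta|$ is the maximum of $w^Ty$ over all $w$ such that

$$w^TMw\le1,\qquad w\perp z^jq'\ \text{ in }L^2(\mu),\quad0\le j<n'-k.\tag{5.5}$$

The covariance vector of $y$ lies in the convex cone generated by the vectors $(\cos j\lambda)_{0\le j<n'}$. By Carathéodory's theorem there are therefore weights $\sigma_j\ge0$ and points $\zeta_j$ on the unit circle, depending only on $\Sigma$, with

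$$w^T\Sigma w=\sum_{j=1}^n\sigma_j|w(\zeta_j)|^2.$$

Let $v(w)\in\mathbb R^{2n}$ list the real and imaginary parts of the numbers $\sqrt{\sigma_j}\,w(\zeta_j)$. The process $w^Ty$ has the law of $v(w)^T\xi'$, with $\xi'$ standard normal, and $|v(w)|^2\le6$ under (5.5). Since $\Pi$ is continuous in $q'$, we may confine ourselves to filters that vanish at no $\zeta_j$.

We next describe the solutions of (5.5) by few parameters, in the manner of the Christoffel–Darboux formula. Let $\varphi$ be the monic orthogonal polynomial of degree $n'-1$ for $\mu$, and let $\varphi^*=z^{n'-1}\varphi(1/z)$. Then $\varphi\perp1,\dots,z^{n'-2}$ and $\varphi^*\perp z,\dots,z^{n'-1}$. The zeros of $\varphi$ lie in the open unit disc (Grenander and Szegö, 1984, Chapter 2), so $z\varphi$ and $\varphi^*$ are coprime.

Put $\tilde q=z^kq'(1/z)$. By (5.5), $w\tilde q$ belongs to the space of real polynomials of degree less than $n'+k$ that are orthogonal to $z^k,\dots,z^{n'-1}$. These monomials have a nonsingular Gram matrix, so the space has dimension $2k$. It contains

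$$z\varphi,\dots,z^k\varphi,\qquad\varphi^*,\dots,z^{k-1}\varphi^*.$$

These are independent, since a relation among them would make $z\varphi$ divide a nonzero polynomial of degree less than $k$. They therefore form a basis. Expanding $w\tilde q$ in this basis and multiplying by $\tilde q(1/z)$, we find that on the circle

$$w=(P_1\varphi+P_2\varphi^*)/P_0,\qquad P_0=|q'|^2,\tag{5.6}$$

where $P_0,P_1,P_2$ are real linear combinations of $z^{-k},\dots,z^k$.

Let $\beta\in\mathbb R^{6k+3}$ list their coefficients. By Cramer's rule the coefficients of $\varphi$ are rational in $\vartheta$, of degree at most $n\delta$, with a common nonzero denominator. Multiply the numerator and denominator of (5.6) by its square. Every coordinate of $v(w)$ then becomes a ratio of the kind allowed in Lemma 5.1, of degree at most $2n\delta$ in $\vartheta$.

Clip the coordinates of $v=v(w)$ to $[-k^{-1/2},k^{-1/2}]$ and round them toward zero to multiples of $\sqrt k/n$. Call the result $\bar v$. Then

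$$v=\bar v+v'+v'',$$

where $|\bar v|,|v'|\le\sqrt6$, the clipping remainder $v'$ has at most $6k$ nonzero coordinates, and $|v''|\le\sqrt{2k/n}$.

The vector $\bar v$ is determined by at most $4n^2/k$ comparisons of coordinates with constants. By Lemma 5.1 it takes at most $e^{C\{\ell(k)+c(S)\}}$ values as $G'$, $q'$ and $w$ vary. The usual bounds for Gaussian maxima now give

$$E\sup\bar v^T\xi'\le C\sqrt{\ell(k)+c(S)},\qquad E\sup v'^T\xi'\le C\sqrt{\ell(k)},\qquad E\sup v''^T\xi'\le2\sqrt k.$$

The function $\sup v^T\xi'$ of $\xi'$ has Lipschitz constant at most $\sqrt6$. By Gaussian concentration, with probability at least $1-e^{-t}/2$,

$$\sup_{G',q'}|\Pi\eta|^2\le C\{\ell(k)+c(S)+t+1\}.\tag{5.7}$$

Inserting (5.3), (5.4) and (5.7) in (5.2) and using (5.1) proves the proposition.

## 6. Proof of Lemma 2.5.

(i) We may assume $n>2k$. Let $a,b$ and $a',b'$ correspond to $G$ and $G'$ as in (2.6). Restrict both forms to the multiples $aa'p$, a subspace of codimension at most $2k$. They become $\int|p|^2|a'b|^2dm$ and $\int|p|^2|ab'|^2dm$.

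The integrands are trigonometric polynomials of degree less than $n+2k$. For any $\alpha$, the integrals therefore equal the averages over the $n+2k$ points $\lambda_j=\alpha+2\pi j/(n+2k)$. So the restricted pair is also a restriction, of codimension at most $4k$, of a pair of diagonal forms on $\mathbb C^{n+2k}$. By Lemma 2.1(ii), for almost every $\alpha$,

$$\Big|H^2(G,G')-\sum_j\Big(\frac{g-g'}{g+g'}\Big)^2(\lambda_j)\Big|\le8k.$$

The sum has mean $(n+2k)d^2(g,g')$ over $\alpha$, and (i) follows.

(ii) Let $\tau=d(F-G)/d(F+G)$, and let $p_j$ be an orthonormal basis for $F+G$. Bessel's inequality gives

$$H^2(F,G)=\sum_{i,j}\Big|\int\tau p_i\bar p_j\,d(F+G)\Big|^2\le\int\tau^2d\rho_{F+G}.$$

The kernel $\sum|p_j(z)|^2$ is the maximum of $|p(z)|^2$ over polynomials of degree less than $n$ and norm at most one. It decreases when the measure increases. Hence $\rho_{F+G}\le\rho_F+\rho_G$, and

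$$H^2(F,G)\le(\Lambda+1)nd^2(f,g)+\kappa_n(F,\Lambda)+\kappa_n(G,1).$$

Choose an orthonormal basis for $G$ in which all but at most $k$ members have the form $au_j$. The polynomials $bu_j$ are orthonormal in $L^2(m)$ and have degree less than $n+k$. Thus

$$\sum|au_j|^2dG=\sum|bu_j|^2dm\le(n+k)\,dm.$$

The other members contribute mass at most $k$, so $\kappa_n(G,1)\le2k$.

## 7. Proof of Theorem 2.6.

First we check that $\mathcal R_k(h)$ is a model for each fixed positive cosine polynomial $h$. Remove any factors $z$ from $a$, and multiply $a$ and $b$ by a common power of $z+2$. In this way $|a|^2$ can be given degree exactly $k$, with $|b|^2$ of degree at most $2k$. Dividing (2.6) by the top coefficient of $|a|^2$, we obtain a recurrence

$$r_{t+k}+r_{t-k}+\sum_{|j|<k}\alpha_{|j|}r_{t+j}=\sum_{|j|\le2k}\beta_{|j|}\int e^{i(t+j)\lambda}h\,dm,\qquad t\ge1.$$

(For $k=0$ the left side is just $r_t$.) Since $r_{-t}=r_t$, this expresses $r_0,\dots,r_{n-1}$ as polynomials of degree at most $n$ in the $4k+2$ variables $\alpha_j,\beta_j,r_0,\dots,r_k$. So

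$$c(\mathcal R_k(h))\le C(k+1)\log n.\tag{7.1}$$

Next we list the functions $h$. For each integer $I\ge0$ put $\varepsilon_I=(2^I/n)^{1/2}$. For $0\le i\le I$, fix a maximal $\varepsilon_I$-separated subset of $\mathcal T_{2^i}$ in the supremum norm. A *chain* is a sequence $h_0,\dots,h_I$ with one member from each of these subsets and with $h_I>0$. With $h_{-1}=0$, give it the weight

$$\Gamma=5\sum_{i=0}^I2^i\log(2+\|h_i-h_{i-1}\|_\infty/\varepsilon_I).$$

At most $(2j+1)^{2^i}$ points of the $i$th subset lie within $j\varepsilon_I$ of a given point, and $\sum_{j\ge1}(2j+1)(j+1)^{-5}<1/2$. Summing successively over $h_I,\dots,h_0$ shows that $\sum e^{-\Gamma}\le\sum_I2^{-I-1}=1$.

Our sieve consists of the models $\mathcal R_k(h_I)$, one for each $k\ge0$ and each chain, with weights $\Delta=k+1+\Gamma$. Taking $I=0$ and $h_0$ nearest to 1 shows that it contains $\mathcal R_k$, with weight at most $k+C\log n$.

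By the Fejér–Riesz theorem, $\mathcal R_k(h_I)\subset\mathcal R_{k+2^I}$, and $k+2^I\le\Delta$. Let $G$ belong to a model $S_\nu$ of the sieve. Since $d$ is a metric, Lemmas 2.5(i) and 2.1(i) give

$$nd^2(f,\hat f_n)\le2nd^2(f,g)+8H^2(F,G)+8H^2(F,\hat F)+20(\Delta_\nu+\Delta_{\hat\nu}).$$

By Theorem 2.4, with probability at least $1-e^{-t}$,

$$nd^2(f,\hat f_n)\le C\{nd^2(f,g)+H^2(F,G)+\ell(N(F,G))+c(S_\nu)+\Delta_\nu+t\}.\tag{7.2}$$

Take $S_\nu=\mathcal R_k$ and use (2.1), (7.1) and Lemma 2.5(ii). This proves (i).

For (ii) we use a theorem of Máté, Nevai and Totik (1987): if $f>0$ almost everywhere, the orthonormal polynomials $\varphi_j$ of $F$ satisfy $\int\big||\varphi_j|^2f-1\big|dm\to0$. Since $\rho_F$ and $nm$ have equal mass,

$$\kappa_n(F,1)=\int\Big(n-f\sum_{j<n}|\varphi_j|^2\Big)_+dm=o(n).$$

Given $\varepsilon>0$, choose a positive cosine polynomial $g$ with $d^2(f,g)\le\varepsilon$. Part (i) with $t=2\log n$ and the Borel–Cantelli lemma give, almost surely,

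$$\limsup_n d^2(f,\hat f_n)\le C\varepsilon\log(e+1/\varepsilon).$$

Now let $\varepsilon\to0$ along a sequence.

## 8. Proof of Theorem 2.7.

(i) For $F\in\mathcal R_k$, take $G=F$ in (7.2) and integrate over $t$.

Next let $F\in\mathcal R_k(h)$ with $h$ satisfying (2.7). Take the least $I$ with $2^I\ge n^{1/(2s+1)}$, so that $2^{-Is}\le\varepsilon_I$. We can choose $h_i$ from the separated subsets with

$$\|h_i-h\|_\infty\le(L+1)\varepsilon_I2^{(I-i)s}.$$

We may suppose $(L+1)\varepsilon_I\le1/2$, because smaller $n$ are covered by the constant $C_{s,L}$. The $h_i$ then form a chain with

$$\Gamma\le C_{s,L}\sum_{i\le I}2^i(I-i+1)\le C_{s,L}2^I.$$

The measure $G=(h_I/h)F$ lies in $\mathcal R_k(h_I)$, and $|dG/dF-1|\le(L+1)\varepsilon_I$. Hence $N(F,G)=0$, and both $H^2(F,G)$ and $nd^2(f,g)$ are at most $(L+1)^22^I$. The bound follows from (7.1) and (7.2).

(ii) We use Theorem 2.5 of Tsybakov (2009) in the following form. Suppose white noise and $M\ge2$ other hypotheses are pairwise at distance at least $\eta$, and each has Kullback divergence at most $(\log M)/10$ from white noise. Then the minimax squared risk is at least $c\eta^2$. For a density $f\ge1$, that divergence is at most

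$$\tfrac14\|R_n(F)-I\|_2^2\le\tfrac n4\int(f-1)^2dm.$$

Put $J=\lfloor k/2\rfloor$, $p_0=\lceil16\sqrt{n/J}\rceil$ and $p=Jp_0$. For $1\le j\le p$, let $\lambda_j=\pi(j-\frac12)/p$ and

$$\phi_j(\lambda)=p^{-1}\sum_{t\in\mathbb Z}e^{-|t|/p}\cos(t\lambda_j)e^{it\lambda}.$$

This is a symmetrized Poisson kernel, so it is a positive density in $\mathcal R_2$. Also $\sum_j\phi_j\le\sum_{l\in\mathbb Z}e^{-2|l|}<2$. Over any $2p$ consecutive values of $t$, the sum of $\cos t\lambda_i\cos t\lambda_j$ is $p$ if $i=j$ and zero otherwise. By Parseval's formula, $\int(\sum c_j\phi_j)^2dm$ therefore lies between two absolute multiples of $p^{-1}\sum c_j^2$.

Divide the indices into $J$ groups of size $p_0$, and let $\omega$ select one index from each group. A greedy choice gives at least $(\sqrt{p_0}/2)^J\ge p_0^{J/4}\ge2$ selections, any two of which differ in more than $J/2$ groups. Let

$$f_\omega=1+\varepsilon\sum_{j\in\omega}\phi_j,\qquad\varepsilon^2=c\,p\log p_0/n.$$

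For small $c$ these densities belong to $\mathcal R_k$, lie between 1 and 3, and satisfy the divergence condition. Their squared distances $d^2$, from each other and from 1, are at least a constant times $\varepsilon^2J/p$. This is of order $\ell(k)/n$.

For $\mathcal F(0,s,L)$ the usual construction applies. Take $p=\lceil8n^{1/(2s+1)}\rceil$, and let $\chi_j$ be $p$ disjoint symmetrized translates of a nonnegative $C^\infty$ bump scaled to width $\pi/p$. Use the densities $1+c_{s,L}p^{-s}\sum\omega_j\chi_j$, with $\omega$ in a Varshamov–Gilbert code containing zero. For small $c_{s,L}$ they satisfy (2.7) by Jackson's theorem, and their divergences are at most a small multiple of $p$. Their squared distances are of order $p^{-2s}$, as required.

(iii) Let $x_t$ be unit white noise plus $T(Z_1\cos t\alpha+Z_2\sin t\alpha)$, with $Z_1,Z_2$ independent standard normal. Then $F\in\mathcal R_2$ and $f=1$.

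A nonzero matrix $W(\lambda)$ annihilates the vector $(e^{it\alpha})_t$ for only finitely many $\alpha$. By Fubini's theorem we can fix $\alpha\in(0,\pi)$ so that this happens for almost no $\lambda$ with $W(\lambda)\ne0$. For almost every such $\lambda$, $f^*(\lambda)\to\infty$ almost surely as $T\to\infty$. Where $W(\lambda)=0$ we have $f^*(\lambda)=0$. Bounded convergence gives $Ed^2(f,f^*)\to1$.

## Appendix to the proof of Proposition 2.3

We prove Lemma 5.1. By a theorem of Warren (1968), the set on which none of $J$ real polynomials of degree at most $\delta$ in $p$ variables vanishes has at most $(C\delta(1+J/p))^p$ connected components.

Write $\phi_j=P_j/P_j'$, and choose one point for each value of the vector of indicators. For small $\varepsilon>0$, the polynomials $P_j+\varepsilon P_j'$ vanish at none of these finitely many points and have different sign patterns at any two of them. If $b=0$, Warren's theorem finishes the proof.

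If $b\ge1$, we may by homogeneity scale the $\beta$-coordinates of the chosen points into $(-1,1)^b$. Substitute $\beta_i=T_\delta(y_i)$, where $T_\delta$ is the Chebyshev polynomial of degree $\delta$, and adjoin the $b$ polynomials $1-T_\delta(y_i)^2$. We now have $J+b$ polynomials of degree at most $2\delta$ in $D+b$ variables.

The set $\{|T_\delta|<1\}$ consists of $\delta$ intervals, separated by zeros of $1-T_\delta^2$, and each is mapped onto $(-1,1)$. Each of our sign patterns therefore occurs on at least $\delta^b$ components. The number of patterns is thus at most

$$\delta^{-b}\Big(2C\delta\Big(1+\frac{J+b}{D+b}\Big)\Big)^{D+b}\le\delta^D\Big(2C\Big(2+\frac J{D+b}\Big)\Big)^{D+b}.$$

Taking logarithms gives the lemma.
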